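\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\gmms}{\textsc{gmms}}
\newcommand{\mms}{\textsc{mms}}
\newcommand{\efo}{\textsc{ef1}}
\newcommand{\efx}{\textsc{efx}}

\title{Groupwise Maximin Share Fairness beyond $2/3$\\ under a Common Ranking of the Top Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An allocation of indivisible goods to $n$ additive agents is $\alpha$-\gmms{} (groupwise maximin share fair) if, in every group of agents, each member has an $\alpha$ fraction of her maximin share of the goods held by the group. The best known guarantee for an arbitrary number of agents is $2/3$, even when all agents rank the goods identically. We show that if the agents agree on the $7n$ best goods and on their order, then a complete $7/10$-\gmms{} allocation exists and can be computed in strongly polynomial time. The allocation is also \efo{} and $6/7$-\efx{}. The agents need not agree on any value, nor on the order of the remaining goods. In particular, the result covers all ordered instances, which are the worst case for the ordinary maximin share. For unrestricted additive valuations, we give a polynomial-time approximation scheme for verifying the \gmms{} guarantee of a given allocation. We do not settle whether a constant above $2/3$ can be guaranteed without any agreement on rankings.
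\end{abstract}

\section{Introduction}

When goods are indivisible, it may be impossible to give every agent a proportional share. The \emph{maximin share} (\mms) of Budish~\cite{Budish} is a more modest target: the value an agent can secure by cutting the goods into $n$ bundles and keeping the worst. This target ignores how the other goods are distributed. An agent may reach it and still be treated badly in comparison with a few of her peers. \emph{Groupwise maximin share fairness} (\gmms), due to Barman et al.~\cite{BBKN}, excludes such outcomes by imposing the requirement inside every group of agents.

The guarantee for \gmms{} has risen from $1/2$~\cite{BBKN} to $4/7$~\cite{AMN,CKMS}, and then to $\phi-1\approx0.618$ in the work of Amanatidis, Korfiati, Markakis and Santorinaios~\cite{AKMS}. That work also obtains $2/3$ when the agents agree on the set of the $n$ best goods, and hence for \emph{ordered} instances, in which all agents share one ranking. Very recently, Amanatidis, Korfiati and Santorinaios~\cite{AKS} reached $2/3$ for all additive instances. To our knowledge, no larger constant has appeared in the literature, even for ordered instances.

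The difficulty at $2/3$ is easy to see. An agent whose bundle is worth $1$ to her has no \efx{} complaint about a bundle of three goods worth $1/2$ each. In a large group holding such bundles, the average value per agent approaches $3/2$. A better guarantee must therefore show that these goods cannot be regrouped profitably, \emph{whichever other bundles are brought into the group}.

\medskip\noindent\textbf{Our Contributions.}
Call an instance \emph{$\ell$-ordered} if the agents agree on the $\ell$ best goods and on their order.
\begin{itemize}[leftmargin=20pt]
\item For every $n$ and every $7n$-ordered additive instance, we compute in strongly polynomial time a complete allocation that is $7/10$-\gmms, \efo{} and $6/7$-\efx{} (Theorem~\ref{thm:main}). On these instances, which include all ordered ones, this improves on~\cite{AKMS,AKS} for every $n\ge4$.
\item It is noted in~\cite{AKMS} that checking an approximate \gmms{} guarantee appears difficult even with an oracle for maximin shares, as there are exponentially many groups. For all additive instances and every fixed $\varepsilon>0$, we carry out this check in polynomial time up to a factor of $1-\varepsilon$ (Theorem~\ref{thm:verify}).
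\end{itemize}
The ranking assumption in the first result is a real restriction. The reduction to ordered instances for \mms{}~\cite{BL} is not known to work for \gmms, and we do not improve the factor $2/3$ for general instances.

\medskip\noindent\textbf{Technical Considerations.}
Envy-cycle elimination adds goods only to unenvied bundles. An agent is thus at risk if she values the remaining goods highly but holds an envied bundle. We call an agent with a high value for the next good \emph{hungry}. In a first phase, a hungry agent may have to exchange her bundle for a pair of goods, \emph{even at a loss}. The common ranking limits this loss, and at the end of the phase only hungry agents can envy the bundles of hungry agents. A second phase then serves the hungry agents alone, before ordinary envy-cycle elimination takes over.

For the analysis, we give each agent a weight function that certifies her guarantee in all groups at once. The weight of a good is a staircase function of its value, with steps chosen according to the pairs formed in the first phase.

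Several ingredients are borrowed. Thresholds in the envy graph go back to Kurokawa~\cite{Kurokawa} and are used in~\cite{AKMS,AKS}. Pairing large goods from the middle outwards is standard for \mms{}~\cite{GT}. Weight functions appear in machine covering~\cite{CKW} and, for \gmms, in~\cite{AKS}. Our staircases are the mixed-integer rounding functions of integer programming~\cite{NW}. What we add is the treatment of hungry agents and the choice of staircases that it makes possible.

\medskip\noindent\textbf{Related Work.}
For \mms, a $7/9$ guarantee is known~\cite{HZ}, and no guarantee above $20/21$ is possible~\cite{EG}. By~\cite{BL}, this upper bound holds for ordered instances, so it applies to our setting too. For three agents, $0.72$-\gmms{} allocations exist~\cite{AKMS}.

\smallskip\noindent\textit{Ordered instances.}
Here, envy-cycle elimination with the goods in decreasing order yields \efx~\cite{PR} and $2/3$-\mms~\cite{BK}. If only groups of two agents are considered, a factor of about $0.809$ is achievable~\cite{FN}.

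\section{Preliminaries}

There is a set $N=[n]$ of agents and a set $M=[m]$ of goods. Agent $i$ has a nonnegative additive valuation $v_i$. A \emph{complete allocation} is a partition $\mathcal A=(A_1,\dots,A_n)$ of $M$. For $J\subseteq N$ we write $A_J=\bigcup_{j\in J}A_j$. We also write $a^+=\max\{a,0\}$.

\begin{definition}
An instance is \emph{$\ell$-ordered} if the goods can be numbered so that $v_i(g)\ge v_i(g')$ for every agent $i$ and all goods $g<g'$ with $g\le\ell$. It is \emph{ordered} if this holds for $\ell=m$.
\end{definition}

When such a numbering exists, sorting the goods by decreasing $\sum_iv_i(g)$ finds one. An ordered instance is $\ell$-ordered for every $\ell$.

\subsection{Share-based fairness notions}

For $S\subseteq M$, let $\mu_i(k,S)$ be the maximum of $\min_jv_i(S_j)$ over all partitions $(S_1,\dots,S_k)$ of $S$.

\begin{definition}
An allocation $\mathcal A$ is \emph{$\alpha$-\gmms} if $v_i(A_i)\ge\alpha\,\mu_i(|J|,A_J)$ for all $J\subseteq N$ and $i\in J$.
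\end{definition}

For $k\ge2$ and $g\in S$, we have $\mu_i(k-1,S\setminus\{g\})\ge\mu_i(k,S)$~\cite{BL}, as one sees by dissolving the part that contains $g$. Hence, when bounding the shares of agent $i$, we may remove from the group every other agent who holds a single good.

For $0<\delta<c$, define the \emph{staircase} $f=f_{c,\delta}$ on $[0,\infty)$ by
\[
f(x)=\min_{k\in\{0,1,2,\dots\}}\Big\{k+\frac{(x-kc)^+}{\delta}\Big\}.
\]
It rises by one on each interval $[kc,kc+\delta]$ and is flat elsewhere. By definition,
\begin{equation}\label{eq:f}
f(x)\le \frac{x}{\delta},\qquad f(x)\le1+\frac{(x-c)^+}{\delta},\qquad f(x)\le k\ \text{ if }x\le kc .
\end{equation}

\begin{lemma}\label{lem:stair}
Let $r\ge1$ be an integer and let $T=(r-1)c+\delta$.
\begin{enumerate}[label=\alph*)]
\item If $x_1+\dots+x_t\ge T$, then $f(x_1)+\dots+f(x_t)\ge r$.
\item If $x+y\le T$, then $f(x)+f(y)\le r$.
\end{enumerate}
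\end{lemma}

\begin{proof}
The function $f$ is nondecreasing. It is also subadditive, because
\[(x+y-(k+k')c)^+\le(x-kc)^++(y-k'c)^+ .\]
Since $c>\delta$, every term in the minimum defining $f(T)$ is at least $r$. This proves a).

For b), write $x=kc+\rho$ with $0\le\rho<c$, so that $k\le r-1$ and $y\le(r-1-k)c+\delta-\rho$. If $\rho\le\delta$, then $f(x)\le k+\rho/\delta$ and $f(y)\le r-1-k+(\delta-\rho)/\delta$. If $\rho>\delta$, then $f(x)\le k+1$ and $f(y)\le r-1-k$.
\end{proof}

Given an agent $i$ and a staircase $f$, the \emph{weight} of a set $B$ is $w(B)=\sum_{g\in B}f(v_i(g))$.

\begin{lemma}\label{lem:cert}
Let $r$ and $T$ be as in Lemma~\ref{lem:stair}, and let $\mathcal A$ be an allocation with nonempty bundles. Suppose that $w(A_i)<r$, and that $w(A_j)\le r$ whenever $|A_j|\ge2$. Then $\mu_i(|J|,A_J)<T$ for every $J\ni i$.
\end{lemma}

\begin{proof}
We may assume that every agent in $J\setminus\{i\}$ holds at least two goods. Then $w(A_J)<r|J|$. By Lemma~\ref{lem:stair}a), $A_J$ cannot contain $|J|$ disjoint sets of value at least $T$.
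\end{proof}

\subsection{Envy-based fairness notions}

An allocation is \efo{}~\cite{Budish,LMMS} if, for all $i,j$ with $A_j\ne\emptyset$, some $g\in A_j$ satisfies $v_i(A_i)\ge v_i(A_j\setminus\{g\})$. It is $\alpha$-\efx{}~\cite{CKMPSW,PR} if $v_i(A_i)\ge\alpha\,v_i(A_j\setminus\{g\})$ for all $i,j$ and all $g\in A_j$.

The \emph{envy graph} has an edge $i\to j$ when $v_i(A_j)>v_i(A_i)$. A \emph{source} is a vertex without incoming edges. To \emph{rotate} a cycle is to give each agent on it the bundle of her successor. \emph{Envy-cycle elimination}~\cite{LMMS} repeatedly rotates cycles until none is left and then adds the next good to the bundle of a source. It runs in strongly polynomial time and never lowers any agent's value.

\section{A Simple Algorithm and a $7/10$-\gmms{} Guarantee}

Throughout this section the instance is $7n$-ordered. We append goods of zero value so that $m\ge7n$. Deleting them from the output affects none of our guarantees.

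Algorithm~\ref{alg} allocates the goods in the order $1,2,\dots,m$. It starts with $n$ bundles of one good each. In Phase~1 it turns some of them into the nested \emph{pairs}
\[
P_r=\{n+1-r,\ n+r\},\qquad r=1,2,\dots
\]
When $q$ pairs have been formed, the next good is $n+q+1$. The \emph{threshold} and the \emph{level} of agent $i$ are then
\[
\tau_i=\tfrac73\,v_i(n+q+1),\qquad \lambda_i=\max\{v_i(A_i),\tau_i\}.
\]
Agent $i$ is \emph{hungry} if $v_i(A_i)<\tau_i$. The \emph{threshold graph} $G$ has an edge $i\to j$ when $v_i(A_j)>\lambda_i$. All of these are updated after every step.

\begin{algorithm}[ht]
\DontPrintSemicolon
$A_i=\{i\}$ for all $i\in N$; \ $q=0$\;
\tcp{Phase 1}
\While{true}{
 \uIf{$G$ has a cycle}{rotate it\label{l:cycle}\;}
 \uElseIf{some source of $G$ holds a single good}{
   add good $n+q+1$ to the bundle $\{n-q\}$; \ $q=q+1$\label{l:pair}\;}
 \uElseIf{some hungry agent $k$ is not a source of $G$}{
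   take a path in $G$ from a source $s$ to $k$\;
   give $k$ the bundle of $s$, and every other agent on the path the bundle of her successor\label{l:path}\;}
 \lElse{\textbf{break}}
}
\tcp{Phase 2}
Let $H$ be the set of agents who are hungry now\;
\While{$H\neq\emptyset$}{
 rotate cycles of the envy graph induced by $H$ until none is left\;
 let $j$ be a source of this induced graph\;
 \leIf{$|A_j|=3$}{\textbf{break}}{add the next good to $A_j$}
}
\tcp{Phase 3}
Allocate the remaining goods, in order, by envy-cycle elimination on $N$\;
\Return $\mathcal A$\;
\caption{Pair-Serve-and-Eliminate$(N,M)$}\label{alg}
\end{algorithm}

Line~\ref{l:path} is the only place where a value can decrease, and only the hungry agent $k$ can lose there.

\begin{theorem}\label{thm:main}
On every $7n$-ordered instance with additive valuations, and in particular on every ordered instance, Pair-Serve-and-Eliminate returns in strongly polynomial time a complete allocation that is $7/10$-\gmms, \efo{} and $6/7$-\efx.
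\end{theorem}

We first show that the algorithm terminates (Lemma~\ref{lem:time}) and describe its output (Lemma~\ref{lem:structure}). Lemmas~\ref{lem:two} and~\ref{lem:three} then construct the weights.

\begin{lemma}\label{lem:time}
The algorithm runs in strongly polynomial time. At the end of Phase~1, every agent in $H$ holds a pair, and no agent outside $H$ envies an agent in $H$.
\end{lemma}

\begin{proof}
While $q$ is fixed, so are the thresholds and the collection of bundles. Each level then takes at most $n$ values. Lines~\ref{l:cycle} and~\ref{l:path} strictly raise some level and lower none, since the level of a hungry agent equals her threshold. So there are at most $n^2$ such steps for each $q\le n$.

When Phase~1 stops, every hungry agent is a source of $G$, and every source holds a pair. An agent $i\notin H$ has $\lambda_i=v_i(A_i)$, so she envies no source of $G$.

In Phase~2 the bundles held by $H$ stay within $H$, and each receives at most one good. Thus the first two phases use at most $3n$ goods. Phases~2 and~3 perform at most $n^2$ rotations before each choice of a source.
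\end{proof}

From now on, $q$ is the final number of pairs and $\mathcal A$ is the output. We have $q\ge1$, since $G$ has a source when Phase~1 stops. Every final bundle consists of a \emph{base}, which is its content at the end of Phase~1, and a possibly empty \emph{tail} of goods added later. Its \emph{first} and \emph{last} goods are those of smallest and largest index.

Fix an agent $i$, and write
\[
v=v_i,\quad u=v(A_i),\quad x_r=v(n+1-r),\quad y_r=v(n+r),\quad z=v(n+q+1).
\]
Then
\begin{equation}\label{eq:order}
x_q\ge\dots\ge x_1\ge y_1\ge\dots\ge y_q\ge z .
\end{equation}
A base with a single good is worth at least $x_q$, and every tail good is worth at most $z$.

\begin{lemma}\label{lem:structure}
The following hold.
\begin{enumerate}[label=\alph*)]
\item For each $r\le q$, either $x_r\le u$, or both $2y_r\le u$ and $x_r\le\frac73y_r$. In particular, $x_r\le\frac76u$ and $y_r\le u$.
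\item If a bundle $B$ has a nonempty tail and last good $g$, then $v(B\setminus\{g\})\le u$.
\item The last good of a bundle is a least valuable good of that bundle or is worth at most $u/7$.
\item If $z>\frac37u$, then there is $s\le q$ such that $x_s+y_s\le u$ and every good allocated in Phase~3 is worth at most $u-x_s-y_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
No value decreases after Phase~1. During Phase~1 thresholds never increase, and only hungry agents lose value. Hence an agent who is not hungry at some time never becomes hungry again and never loses value afterwards.

a) Consider the bundle of $i$ at the end of Phase~1. If it is $P_s$ with $s<r$, it is worth at least $2y_r$. Otherwise its first good is worth at least $x_r$. So $2y_r\le u$ or $x_r\le u$.

It remains to show that $x_r>\frac73y_r$ implies $x_r\le u$. Just before $P_r$ was formed, a source of $G$ held a single good, and this good was worth at least $x_r$. Therefore $x_r\le\lambda_i$ at that time, while $\tau_i=\frac73y_r<x_r$. So $i$ had value at least $x_r$ and was not hungry, which gives $u\ge x_r$.

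b) It suffices to show that $i$ did not envy $B\setminus\{g\}$ when $g$ was added. This is immediate in Phase~3, and in Phase~2 if $i\in H$. If $g$ was added in Phase~2 and $i\notin H$, then $B\setminus\{g\}$ is a pair that an agent of $H$ held at the end of Phase~1, and Lemma~\ref{lem:time} applies.

c) A last good of index at most $7n$ is a least valuable good of its bundle. We show that every good of larger index is worth at most $u/7$. It is enough to find seven goods of $[7n]$ with total value at most $u$. If every bundle contains exactly seven goods of $[7n]$, take those in $A_i$. Otherwise some bundle contains at least eight of them, and we apply b) to it.

d) Here $\frac73z>u$, so $i\in H$. At the end of Phase~2, agent $i$ does not envy some bundle of the form $P_s\cup\{g_0\}$, so $x_s+y_s+v(g_0)\le u$. Since $g_0\le3n$, no later good is worth more than $g_0$.
\end{proof}

If $u=0$, then good $n$ and all later goods are worthless to $i$. Each other bundle then contains at most one good of positive value, so all her shares are zero. We therefore assume $u>0$ and scale $v$ so that
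\[
u=1,\qquad\text{and we set}\qquad T=\tfrac{10}7 .
\]
Call a pair $P_r$ \emph{light} if $x_r+y_r\le1$, and \emph{heavy} if $x_r+y_r>T$. By Lemma~\ref{lem:structure}b),
\begin{equation}\label{eq:light}
\text{a pair that is the base of $A_i$, or of a bundle with a nonempty tail, is light.}
\end{equation}
By the same lemma, a bundle with a nonempty tail is worth at most $1+z$.

If $z\le3/7$ and no pair is heavy, averaging will suffice. In all other situations we define a \emph{critical index}
\[
p=\begin{cases}q&\text{if }z>3/7,\\ \text{the largest index of a heavy pair}&\text{if }z\le3/7,\end{cases}
\]
and we write $X=x_p$ and $Y=y_p$. A bundle is \emph{inner} if its base is $P_r$ with $r\le p$, and \emph{outer} otherwise. The first good of an outer bundle is worth at least $X$. Moreover,
\begin{equation}\label{eq:outer}
\text{if $z\le3/7$, every outer bundle with at least two goods is worth at most $T$.}
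\end{equation}
Indeed, such a bundle has a nonempty tail or is a pair that is not heavy.

The staircase we use depends on whether an inner base is light. We begin with the easier case.

\begin{lemma}[No light inner base]\label{lem:two}
If none of $P_1,\dots,P_p$ is light, then $\mu_i(|J|,A_J)<T$ for every $J\ni i$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:structure}d) we have $z\le3/7$, so $P_p$ is heavy and $T/2<X\le7/6<T$. Take $c=X$ and $\delta=T-X$. Then $0<\delta<c$ and $T=c+\delta$.

By~\eqref{eq:light}, an inner bundle has no tail. It consists of two goods worth at most $c$ each, so its weight is at most $2$. For an outer bundle $B$, apply the second bound of~\eqref{eq:f} to its first good and the first bound to its other goods. This gives
\[
w(B)\le1+\frac{v(B)-X}{T-X}.
\]
By~\eqref{eq:outer}, this is at most $2$ when $|B|\ge2$. The bundle $A_i$ is outer by~\eqref{eq:light} and is worth $1<T$, so $w(A_i)<2$. Lemma~\ref{lem:cert} with $r=2$ completes the proof.
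\end{proof}

In the remaining case, pairs and triples worth more than $T$ may occur together. We choose a staircase under which each good of a light inner base weighs at most $1$, and the larger good of a heavy pair weighs at most $2$. The main task is to check that the tails fit into the remaining weight.

\begin{lemma}[A light inner base]\label{lem:three}
If $P_s$ is light for some $s\le p$, then $\mu_i(|J|,A_J)<T$ for every $J\ni i$.
\end{lemma}

\begin{proof}
We first claim that
\begin{equation}\label{eq:Y}
\tfrac37<Y\le\tfrac12 .
\end{equation}
The upper bound holds because $2Y\le x_s+y_s\le1$. If $z>3/7$, the lower bound follows from $Y\ge z$. Otherwise $X+Y>10/7$. This gives $Y>3/7$ if $X\le1$. If $X>1$, Lemma~\ref{lem:structure}a) gives $Y\ge\frac37X>\frac37$.

Set
\[
c=\max\Big\{\frac12,\ \frac X2,\ \min\{X,1-Y\}\Big\},\qquad \delta=T-2c .
\]
If $X\le1$, then $c\le1-Y$. If $X>1$, then $c\le\max\{1-Y,\frac76Y\}$ by Lemma~\ref{lem:structure}a). Hence, using~\eqref{eq:Y},
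\begin{equation}\label{eq:delta}
\delta\ \ge\ \min\Big\{2Y-\frac47,\ \frac{10}7-\frac73Y\Big\}\ >\ (1-2Y)+\frac17 .
\end{equation}
When $X\le1$ we also have $\delta\ge2Y-\frac47>\frac27$. Since $0<\delta\le\frac37<c$, the staircase $f_{c,\delta}$ is defined, and $T=2c+\delta$. We verify the conditions of Lemma~\ref{lem:cert} for $r=3$. Let $B$ be either $A_i$ or a bundle with at least two goods.

\medskip\noindent\emph{Case 1: $B$ is inner and its base $P_t$ is not light.}
By~\eqref{eq:light}, $B=P_t$ and $B\ne A_i$. We have $x_t\le X\le2c$. By~\eqref{eq:order} and the lightness of $P_s$,
\[
y_t\le x_s\le\min\{X,1-y_s\}\le\min\{X,1-Y\}\le c .
\]
So $w(B)\le2+1=3$.

\medskip\noindent\emph{Case 2: $B$ is inner and its base $P_t$ is light.}
As above, $y_t\le x_t\le\min\{X,1-Y\}\le c$. Thus the base weighs at most $2$. Its value is at least $2Y$.

If $B=A_i$, the tail is worth at most $1-2Y<\delta$, so $w(B)<3$. Now let $B\ne A_i$. A tail with at most one good weighs at most $1$, since $z\le Y\le c$. If the tail has two or more goods, then those other than the last are together worth at most $1-2Y<1/7$, by Lemma~\ref{lem:structure}b). The last is then worth at most $1/7$, by Lemma~\ref{lem:structure}c). By~\eqref{eq:delta}, the tail is worth less than $\delta$ and weighs less than $1$. In both situations $w(B)\le3$.

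\medskip\noindent\emph{Case 3: $B$ is outer and $z\le3/7$.}
If $|B|=2$ and $B\ne A_i$, then $w(B)\le3$ by~\eqref{eq:outer} and Lemma~\ref{lem:stair}b).

Otherwise $B=A_i$ or $|B|\ge3$. The value $x$ of the first good then satisfies $X\le x\le1\le2c$, so this good weighs at most $2$. Since $P_p$ is heavy,
\[
1-x\le1-X<Y-\tfrac37\le\tfrac1{14}.
\]
If $B=A_i$, the other goods are worth $1-x$ in total. If $|B|\ge3$, they are worth at most $(1-x)+\frac17$, by Lemma~\ref{lem:structure}b) and~c). Both amounts are below $\frac27$, and $\delta>\frac27$ because $X\le1$. So $w(B)<3$.

\medskip\noindent\emph{Case 4: $B$ is outer and $z>3/7$.}
Now $p=q$, so the base of $B$ is a single good. Its value $x$ satisfies $X\le x\le1$, since $B=A_i$ or $B$ has a nonempty tail. Phase~2 adds goods only to pairs, so any tail of $B$ was allocated in Phase~3. By Lemma~\ref{lem:structure}b) and~d),
\[
v(B)\le1+(1-2Y)=2-2Y .
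\]
This also holds for $B=A_i$. By~\eqref{eq:f},
\[
w(B)\le1+\frac{(x-c)^++v(B)-x}{\delta}\le1+\frac{2-2Y-\min\{x,c\}}{\delta}.
\]
We show that the last numerator is less than $2\delta$. Since $X\le1$, there are two possibilities for $c$.
\begin{itemize}[leftmargin=20pt]
\item If $c=\frac12$, then $\min\{x,c\}\ge Y$, and the numerator is at most $2-3Y<\frac57<\frac67=2\delta$.
\item If $c=\min\{X,1-Y\}$, then $\min\{x,c\}=c$. The desired inequality $2-2Y-c<\frac{20}7-4c$ is equivalent to $3c<\frac67+2Y$. It follows from $3c\le3-3Y$ and $Y>\frac37$.
\end{itemize}
So $w(B)<3$.

\medskip
In all cases $w(B)\le3$, and the inequality is strict for $B=A_i$. Lemma~\ref{lem:cert} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:time} bounds the running time, and Phase~3 makes the allocation complete.

For \gmms, fix an agent $i$ with $u=1$ and a group $J\ni i$. Suppose first that $z\le3/7$ and no pair is heavy. Then $A_i$ and all bundles with at least two goods are worth at most $T$. After the other agents with single goods are removed from $J$, averaging bounds her share by $T$. Otherwise the critical index is defined, and Lemma~\ref{lem:two} or Lemma~\ref{lem:three} gives the same bound. Thus $v_i(A_i)\ge\frac7{10}\mu_i(|J|,A_J)$.

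For the envy guarantees, let $u\ge0$ be arbitrary. Bundles with one good impose no constraint. For a pair $P_r$ without a tail, Lemma~\ref{lem:structure}a) gives $y_r\le u$ and $x_r\le\frac76u$. A bundle with a nonempty tail is worth at most $u$ without its last good. By Lemma~\ref{lem:structure}c), it is worth at most $\frac87u$ without any one of its goods. So the allocation is \efo{} and $6/7$-\efx.
\end{proof}

\section{Verifying Groupwise Guarantees in General Instances}

In this section we make no assumption on rankings. For an allocation $\mathcal A$, let
\[
\Gamma_i=\max_{J\ni i}\mu_i(|J|,A_J).
\]
The rounding below is the usual one for machine covering~\cite{Woeginger}. After rounding, the choice of the group can be made by dynamic programming as well.

\begin{theorem}\label{thm:verify}
Fix $\varepsilon\in(0,1)$. Given additive valuations with rational values, an allocation $\mathcal A$ and an agent $i$, one can find in polynomial time a group $J\ni i$ and a partition of $A_J$ into $|J|$ parts, each worth at least $(1-\varepsilon)\Gamma_i$ to $i$. Consequently, for any rational $\alpha>0$, one can in polynomial time either exhibit a violation of $\alpha$-\gmms{} or conclude that $\mathcal A$ is $(1-\varepsilon)\alpha$-\gmms.
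\end{theorem}

\begin{proof}
Let $K=\lceil3/\varepsilon\rceil$. We describe a test for a target $\theta>0$. The test succeeds whenever $\Gamma_i\ge\theta$. When it succeeds, it produces a group and a partition with all parts worth at least $(1-2/K)\theta$.

Scale $v_i$ so that $\theta=1$. A good is \emph{small} if its value is at most $1/K$, and \emph{large} otherwise. The \emph{size} of a large good $g$ is $\min\{v_i(g),1\}$ rounded down to a multiple of $1/K^2$. This is at least $(1-1/K)\min\{v_i(g),1\}$. The \emph{profile} of a set records its number of large goods of each size. There are at most $(m+1)^{K^2}$ profiles. For each $k\le n$ and each profile $\nu$, we compute two quantities.
\begin{itemize}[leftmargin=20pt]
\item $S(k,\nu)$ is the largest total value of the small goods in $A_J$, over groups $J\ni i$ such that $|J|=k$ and $A_J$ has profile $\nu$. It is $-\infty$ if there is no such group. We compute it by starting from $\{i\}$ and including or excluding the other agents one at a time, keeping the best group for each $(k,\nu)$.
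\item $D(k,\nu)$ is the smallest total deficit of a partition of large goods with profile $\nu$ into $k$ parts. Here a part of total size $a$ has \emph{deficit} $(1-1/K-a)^+$. We compute it recursively by trying every profile for the last part.
\end{itemize}
Both computations take polynomial time. The test succeeds if $S(k,\nu)\ge D(k,\nu)$ for some $(k,\nu)$.

Suppose that $\Gamma_i\ge1$, and take a group and a partition attaining $\Gamma_i$. In each part, the sizes of the large goods and the values of the small goods sum to at least $1-1/K$. So the small goods cover all deficits, and the test succeeds.

Conversely, suppose the test succeeds, and take the corresponding group and partition of its large goods. Treat the parts in turn. Add small goods to a part as long as its size plus the added value is below $1-2/K$. No part uses more than its deficit, so the small goods suffice. Distribute any leftover goods arbitrarily. Every part is now worth at least $1-2/K$.

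Return to the original scale. If $v_i(M)=0$, output $J=\{i\}$. Otherwise let $a$ be the smallest positive value of a good. Run the test for all targets $\theta=a(1+1/K)^t\le v_i(M)$ with $t=0,1,\dots$; there are polynomially many. Output the best partition found, or $J=\{i\}$ if all tests fail. If $\Gamma_i>0$, one target lies in $(\Gamma_i/(1+1/K),\Gamma_i]$. Each output part is then worth at least
\[
\frac{1-2/K}{1+1/K}\,\Gamma_i\ \ge\ (1-\varepsilon)\Gamma_i .
\]
For the last claim, compare each $v_i(A_i)$ with $\alpha$ times the value of the worst part found for $i$.
\end{proof}

\section{Discussion}

Theorem~\ref{thm:main} shows that $2/3$ is not the limit for \gmms{} on ordered instances, and that \efo{} need not be sacrificed to pass it. The optimal factor for this class lies between $7/10$ and $20/21$. We do not claim that our analysis of the algorithm is tight.

The main question left open is whether a constant above $2/3$ can be guaranteed for all additive instances. Our proof relies on two consequences of the common ranking. Every pair is worth at least twice the next good to every agent, which limits the loss in line~\ref{l:path}. Also, every bundle starts with a good that all agents rank above all tail goods, which limits the weight of its tail. Without a common ranking, an agent may see some bundles as pairs of large goods and others as consisting of small goods alone. We do not know how to handle that combination.

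\end{document}
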